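# CONFIDENCE IS NOT ENOUGH: AN EXACT THRESHOLD FOR CONVEX LOSSES IN MULTI-CLASS LINEAR CLASSIFICATION WITH ABSTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex surrogates built from the Crammer–Singer (CS) loss are calibrated for classification with abstention when they are minimized over all measurable functions. We ask what remains of this guarantee in a linear model. Suppose that the Bayes classifier is linear on $\mathbb R^d$, and that at every input its label has probability at least $1-\rho>1/2$. The learner minimizes a convex loss over affine functions of $M$ features fixed in advance. With two classes, or with no noise, the raw features suffice to beat always abstaining whenever the abstention cost $c$ exceeds $\rho$. We prove that with $K\geqslant3$ classes, any $\rho>0$ and any $c\leqslant1/2$, the same goal requires $M\geqslant\exp(\Omega(d/\log K))$ as $d\to\infty$, for every convex loss and every feature map. We also find the exact boundary. The exponential bound holds when $c\leqslant1-1/K$ and $(K-1)(1-c)>1-\rho$. Otherwise, the raw features and a randomized link suffice. For norm-bounded kernel models with margin $\gamma$, in the hard regime with $c>\rho$ and dimension at least of order $\log(1/\gamma)$, the surrogate must be optimized to accuracy $\exp(-\Theta(\log^2(1/\gamma)))$, and a CS loss attains this order. The proof also shows that intersecting two sign matrices can increase sign-rank exponentially.

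## 1 INTRODUCTION

The Crammer–Singer (CS) loss (Crammer & Singer, 2001) is not classification-calibrated, but it fails only at inputs where no label has probability above $1/2$ (Zhang, 2004). Abstention removes this defect. Ramaswamy et al. (2018) proved so for the hinge version. Anonymous (2026) treated general CS losses in the predictor-rejector framework, including losses jointly convex in the predictor and the rejector, and concluded that the CS loss is safe on sufficiently confident data.

These guarantees concern minimization over all measurable functions. Convexity helps computation when the scores are linear in the parameters, as in linear models, kernel machines and linear heads on frozen networks. For such models we ask the weakest version of the question:

*If the Bayes classifier is linear and every input is confident, can some convex surrogate do better than always abstaining?*

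The answer is yes without noise (Long & Servedio, 2013). It is also yes with noise and two classes. This is the first step of the algorithm of Diakonikolas et al. (2019) for halfspaces with Massart noise.

We show that the answer changes at three classes, even at confidence $99.99\%$. Given any feature map of subexponential dimension, there is such a distribution on which a constant hypothesis is as good as any other, for all convex losses at once. Our contributions are as follows.

- **An exact threshold (Theorem 5.2).** For $K\geqslant3$, noise level $0<\rho<1/2$ and cost $0<c<1$, either the $d$ raw features suffice, with a randomized link, or $\exp(\Omega(d/\log K))$ fixed features are necessary. We determine which case holds for every $(K,\rho,c)$. All costs $c\leqslant1/2$ are in the second case.
- **The price under a margin (Theorem 6.1).** In the second case, with $c>\rho$, margin $\gamma$ and $d\geqslant C\log(1/\gamma)$, the best norm-bounded kernel method with a Lipschitz convex loss needs surrogate accuracy $\exp(-\Theta(\log^2(1/\gamma)))$. A CS loss is optimal up to the constant in the exponent.
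- **A general lower bound (Theorem 5.3).** The tool behind the threshold applies to sign patterns of several halfspaces. As a by-product, intersections of two halfspaces have sign-rank exponential in the dimension (Corollary 7.1). The largest earlier bound that we know of is quasi-polynomial (Bun et al., 2021).

The hard distributions depend on the feature map and have instance-dependent noise. Our lower bounds do not cover learned features or non-convex losses. Appendix A discusses related work.

## 2 PROBLEM SETUP

Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $\mathcal Y=\{1,\dots,K\}$. For a distribution $p$ on $\mathcal X\times\mathcal Y$, write $\eta_y(x)=p(y\mid x)$, so that $\eta(x)$ lies in the simplex $\Delta_K$. The abstention loss $L_{0\text{-}1\text{-}c}$ charges $0$ for a correct label, $1$ for a wrong label and $c\in(0,1)$ for abstaining. For randomized decisions we take its expectation. Its risk is $R_{0\text{-}1\text{-}c}$, and always abstaining has risk $c$.

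**Confident linear distributions.** Let $0\leqslant\rho<1/2$ and $\gamma\geqslant0$. We write $p\in\mathcal P(\rho,\gamma)$ if there are vectors $v_1,\dots,v_K$ of norm at most $1$ such that almost every $x$ has a label $h(x)$ with
$$\langle v_{h(x)}-v_j,x\rangle>\gamma\quad\text{for all }j\ne h(x),\qquad \eta_{h(x)}(x)\geqslant1-\rho .$$
This is the Massart noise condition for a linear classifier. The Bayes risk $R^*_{0\text{-}1\text{-}c}$ is then at most $\rho$.

**Convex schemes.** A *convex scheme* has three parts, all Borel and all chosen before $p$:

- a feature map $\Phi:\mathcal X\to\mathbb R^M$;
- a loss $L:\mathbb R^J\times\mathcal Y\to[0,\infty)$ that is convex in its first argument, with $J$ arbitrary;
- a link that maps each $u\in\mathbb R^J$ to a possibly randomized decision, which is a label or abstention.

Its hypotheses are the maps $u(x)=W\Phi(x)+u_0$. The surrogate risk is $R_L(u)=\mathbb E\,L(u(x),y)$, and $R_L^*$ is its infimum over the hypotheses.

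Taking $u=(g,r)$ gives the predictor-rejector framework (Cortes et al., 2016) with any jointly convex loss, including the additive CS losses of Anonymous (2026). Confidence-based and score-based methods with convex losses are also covered.

## 3 CALIBRATION AND EXCESS RISK BOUND

An excess risk bound for a scheme has the form
$$R_{0\text{-}1\text{-}c}(u)-R^*_{0\text{-}1\text{-}c}\leqslant\Gamma\big(R_L(u)-R_L^*\big),\tag{1}$$
where $\Gamma$ is non-decreasing and $\Gamma(t)\to0$ as $t\to0$. We study a much weaker property.

**Definition 3.1.** A scheme is *nontrivial* on a class of distributions if, for each $p$ in the class, there is $\delta>0$ such that all hypotheses satisfy
$$R_L(u)\leqslant R_L^*+\delta\quad\Longrightarrow\quad R_{0\text{-}1\text{-}c}(u)<c.\tag{2}$$

If $\rho<c$, any bound (1) on $\mathcal P(\rho,\gamma)$ implies nontriviality. So does the requirement that minimizing sequences of the surrogate approach the Bayes risk.

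For kernel methods we bound the norm instead of the dimension. A *normalized scheme* has $\Phi$ with values in the unit ball of a separable Hilbert space, a $1$-Lipschitz convex loss, and hypotheses restricted to $\|W\|\leqslant1$. The offset $u_0$ remains free. Norms of linear maps are Hilbert–Schmidt norms throughout. Other norm and Lipschitz bounds reduce to these by rescaling.

A *tolerance* of a normalized scheme is a single $\delta$ for which (2) holds on the whole class. If (1) holds on $\mathcal P(\rho,\gamma)$, then every $\delta$ with $\Gamma(\delta)<c-\rho$ is a tolerance.

## 4 TWO CONVEX LOSSES

Our positive results use two losses on score vectors $g\in\mathbb R^K$.

### 4.1 Crammer–Singer Loss with a Double Hinge

Put $\bar c=\min\{c,1/2\}$ and define
$$L_{\rm CS}(g,y)=\phi\Big(g_y-\max_{j\ne y}g_j\Big),\qquad \phi(t)=\max\{0,\ \bar c-\bar ct,\ \bar c-(1-\bar c)t\}.$$
Up to scaling, $\phi$ is the double hinge of Bartlett & Wegkamp (2008), and $L_{\rm CS}$ appears in Ramaswamy et al. (2018). Our link predicts a top-scoring label with probability $\min\{1,g_{(1)}-g_{(2)}\}$ and abstains otherwise. Here $g_{(1)}\geqslant g_{(2)}$ are the two largest scores.

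### 4.2 Spread Loss

Let $g_{\min}=\min_jg_j$ and $T(g)=\sum_j(g_j-g_{\min})$. Define
$$L_{\rm SP}(g,y)=c+(1-c)T(g)-(g_y-g_{\min})+c\max\{T(g)-1,0\}.$$
The link predicts $j$ with probability $(g_j-g_{\min})/\max\{1,T(g)\}$ and abstains with the remaining probability.

**Proposition 4.1.** *Under their respective links, the two losses satisfy, pointwise,*
$$L_{0\text{-}1\text{-}c}-c\leqslant L_{\rm CS}-\bar c,\qquad L_{0\text{-}1\text{-}c}\leqslant L_{\rm SP}.$$
*The loss $L_{\rm CS}$ is convex, and $L_{\rm SP}$ is convex if $c\leqslant1-1/K$. If $\rho<c$ and either $K=2$ or $\rho=0$, then $L_{\rm CS}$ with $\Phi(x)=x$ is nontrivial on $\mathcal P(\rho,0)$.*

See Appendix B.1 for the proof. The last assertion restates, in our terms, the two known cases from the introduction.

## 5 CALIBRATION CONDITIONS FOR CONVEX SCHEMES

All convex losses fail together when the classes have equal feature means.

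**Proposition 5.1.** *Let $p$ have finite support and label probabilities $\pi_y\in(0,1-c]$. Suppose that $\mathbb E[\Phi(x)\mid y]=\bar\Phi$ for all $y$. Then every convex loss and every hypothesis $u=W\Phi+u_0$ satisfy*
$$R_L(W\bar\Phi+u_0)\leqslant R_L(u).$$
*Under any link, every constant hypothesis has $R_{0\text{-}1\text{-}c}\geqslant c$.*

This is Jensen's inequality (Appendix B.2). The difficulty is to match the means while every input stays confident. Call $(K,\rho,c)$ *hard* if
$$c\leqslant1-\frac1K\qquad\text{and}\qquad (K-1)(1-c)>1-\rho.\tag{3}$$
The following is our main result.

**Theorem 5.2.** *Let $K\geqslant3$, $0<\rho<1/2$ and $0<c<1$. Put $b=1+\lceil\log_2(K-1)\rceil$.*

*(a) If $(K,\rho,c)$ is not hard, then for every $d$ some convex scheme with $\Phi(x)=x$ and a randomized link is nontrivial on $\mathcal P(\rho,0)$.*

*(b) If $(K,\rho,c)$ is hard, there are $d_0$ and $C$, depending only on $(K,\rho,c)$, with the following property. Let $d\geqslant d_0$, and let $\Phi:\mathcal X\to\mathbb R^M$ be any Borel map with*
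$$M+1\leqslant\exp\big(10^{-4}\lfloor d/b\rfloor\big).$$
*Then some $p\in\mathcal P(\rho,e^{-Cd^2})$ satisfies the hypotheses of Proposition 5.1. In particular, no convex scheme with this feature map is nontrivial on $\mathcal P(\rho,e^{-Cd^2})$, or on $\mathcal P(\rho,0)$.*

The proof is in Appendix D.2. For $\rho<1/K$, the threshold is at $1-c=(1-\rho)/(K-1)$. This is the accuracy obtained by discarding one label of probability $\rho$ and guessing among the rest. With two classes, discarding one label solves the problem. With ten classes and confidence $99.99\%$, the lower bound applies to every cost up to $8/9$.

The failure in (b) is not caused by ties between minimizers. If we add a penalty that vanishes at $W=0$ and is positive elsewhere, then every minimizer has $W=0$.

We derive (b) from a statement about cones. Let $\Omega=(S^{n-1})^b$ be a product of unit spheres. For $w,x\in\Omega$ and $\sigma>0$, put
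$$t(w,x)=(\langle w_i,x_i\rangle)_{i=1}^b,\qquad \Omega_w^\sigma=\{x\in\Omega:\min_i|t_i(w,x)|>\sigma\}.$$
For $I\subseteq\{1,\dots,b\}$ and $\varepsilon\in\{\pm1\}^b$, let $\chi_I(\varepsilon)=\prod_{i\in I}\varepsilon_i$. Consider closed convex cones $C_\varepsilon$ in a nonzero Euclidean space $H$, none of which contains a line. We call this family *parity-free* if
$$\bigcap_{\varepsilon}\chi_I(\varepsilon)\,C_\varepsilon=\{0\}\qquad\text{for every }I.$$

**Theorem 5.3.** *Fix a parity-free family. For all sufficiently large $n$ there is $\sigma\in(0,1)$ with $\log(1/\sigma)=O(n^2)$ for which the following holds. Let $z:\Omega\to\mathbb R^m\setminus\{0\}$ be Borel, with $m\leqslant\exp(10^{-4}n)$. Then there are $w\in\Omega$ and a nonzero subspace $V\subseteq\mathbb R^m$ such that $Q=0$ is the only linear map $Q:V\to H$ satisfying*
$$Qz(x)\in C_{\operatorname{sign}t(w,x)}\qquad\text{for all }x\in\Omega^\sigma_w\text{ with }z(x)\in V.\tag{4}$$

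The proof is in Appendix D.1. We suppose that every $w$ admits a nonzero solution, normalize the features, and average the solutions over all pairs $(w,x)$ with given inner products $t$. The average $F(t)$ has about $n/2$ controlled derivatives, however irregular the features are. Parity-freeness forces its Taylor polynomial at the origin almost to vanish. So $F$ is exponentially small on a fixed neighborhood of the origin. Almost all pairs $(w,x)$ have $t(w,x)$ in this neighborhood, and this contradicts the normalization unless $m$ is exponentially large.

## 6 EXCESS RISK BOUNDS

The distributions in Theorem 5.2(b) may have very small margins. We now treat a prescribed margin and allow infinitely many features. Let $\delta^*(\gamma,d)$ be the supremum of the tolerances of all normalized schemes on $\mathcal P(\rho,\gamma)$.

**Theorem 6.1.** *Fix $K\geqslant3$, $0<\rho<1/2$ and $\rho<c<1$. There are $C,\gamma_0>0$, depending only on these parameters, such that the following holds for $0<\gamma\leqslant\gamma_0$.*

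*(a) If $(K,\rho,c)$ is not hard, then $\delta^*(\gamma,d)\geqslant\gamma/C$ for all $d$.*

*(b) If $(K,\rho,c)$ is hard and $d\geqslant C\log(1/\gamma)$, then*
$$\exp\big(-C\log^2(1/\gamma)\big)\leqslant\delta^*(\gamma,d)\leqslant\exp\big(-C^{-1}\log^2(1/\gamma)\big).$$
*The left inequality is attained in every dimension by $L_{\rm CS}/2$, with the link of Section 4.1 and the kernel $1/(2-\langle x,x'\rangle)$.*

The proof is in Appendix D.3. The impossibility part reuses the smoothness of $F$. The construction applies Newman's rational approximation, as in Klivans & Servedio (2008) and Beygelzimer et al. (2019).

**Remark 6.2.** In case (b), no family of normalized schemes satisfies (1) with $\Gamma(t)=\mathrm{poly}(1/\gamma)\,t^a$ for a fixed $a>0$. This rules out linear and square-root rates with polynomial constants.

**Remark 6.3.** The scores constructed in Appendix D.3 are polynomials of degree $O(\log(1/\gamma))$. For $c>\rho$, it follows that $\exp(O(d\log d))$ monomial features give a nontrivial scheme on $\mathcal P(\rho,e^{-Cd^2})$. On this class, and for fixed $(K,\rho,c)$, the exponent in Theorem 5.2(b) is optimal up to a factor $O(\log d)$.

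## 7 A CONSEQUENCE FOR SIGN-RANK

The sign-rank of a $\pm1$ matrix is the least rank of a real matrix with nonzero entries of the same signs.

**Corollary 7.1.** *For every sufficiently large $n$ there are two $N\times N$ sign matrices, with $\log N=O(n^3)$, such that each has sign-rank at most $n+1$ and their entrywise minimum has sign-rank greater than $\exp(10^{-4}n)$.*

The matrices are halfspace matrices on a net of the sphere (Appendix D.4). Unbounded-error communication complexity equals the binary logarithm of sign-rank up to an additive constant (Paturi & Simon, 1986). The two matrices therefore have complexity $O(\log\log N)$, while their conjunction has complexity $\Omega((\log N)^{1/3})$. Hence the class $\mathrm{UPP}^{cc}$ of Babai et al. (1986) is not closed under intersection.

## 8 CONCLUSION

Confidence and abstention repair the CS loss over all measurable functions. With three or more classes, positive noise and cost at most $1/2$, they do not repair any convex loss over subexponentially many fixed features, even when the Bayes classifier is linear. Condition (3) gives the exact range of this failure. Under a margin, a CS loss with a kernel is as good as any normalized convex scheme, up to the constant in the exponent. We leave open whether any finite number of features suffices in the hard regime when there is no margin at all.

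## A DETAILED RELATED WORK

**Calibration with abstention.** Ramaswamy et al. (2018), Ni et al. (2019) and Anonymous (2026) analyze pointwise minimizers. Mao et al. (2024) give bounds for restricted hypothesis classes, which contain a minimizability gap. Our results are consistent with all of these, since (1) uses the infimum within the model and has no gap term.

**Convex losses under noise.** Long & Servedio (2010) and Diakonikolas et al. (2019) show that convex losses can fail on noisy binary data when every input must be classified. Rejecting inputs of small margin restores a nontrivial guarantee there. Our obstruction survives rejection and any subexponential change of features. The closest result to Theorem 6.1 is that of Daniely et al. (2014), who limit the approximation ratio of generalized linear methods for binary halfspaces under agnostic noise. The idea of averaging over rotations and expanding in spherical harmonics is used in their work too.

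**Complexity of noisy linear classification.** Diakonikolas et al. (2022) show, under a cryptographic assumption, that efficient binary learners cannot achieve error much below $\rho$. Diakonikolas et al. (2025) prove statistical query lower bounds for three or more classes. These cover a broader family of algorithms than ours. However, one row of their noise matrices is a convex combination of the others, which is impossible when all confidences exceed $1/2$. Diakonikolas et al. (2026) give efficient robust multi-class learners for Gaussian inputs.

**Threshold degree and sign-rank.** Lemma C.2 is a vector-valued, quantitative form of the obstruction of Minsky & Papert (1969) for intersections of two halfspaces. Quantitative degree bounds for that problem are due to O'Donnell & Servedio (2010) and Sherstov (2013). The rational-function constructions go back to Newman (1964) and Beigel et al. (1995). Lemma C.3 is a variant of the normalization of Forster (2002), with a passage to a subspace as in Diakonikolas et al. (2021). Its objective is the scatter functional studied by Kent & Tyler (1991). Razborov & Sherstov (2010) and Bun et al. (2021) combine Forster's method with dual polynomials on the Boolean cube. Theorem 5.3 combines it with the high-order differentiability of spherical averages instead.

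## B USEFUL PROPOSITIONS

### B.1 Proof of Proposition 4.1

*Proof.* The function $\phi$ is convex and non-increasing, and $g_y-\max_{j\ne y}g_j$ is concave in $g$. So $L_{\rm CS}$ is convex. Let $a=\min\{1,g_{(1)}-g_{(2)}\}$. If $y$ is the label selected by the link, then
$$L_{0\text{-}1\text{-}c}-c=-ca\leqslant-\bar ca=L_{\rm CS}-\bar c.$$
For any other $y$,
$$L_{0\text{-}1\text{-}c}-c=(1-c)a\leqslant(1-\bar c)(g_{(1)}-g_y)=L_{\rm CS}-\bar c.$$

The function $T$ is convex. When $K(1-c)\geqslant1$, so is
$$(1-c)T+g_{\min}=(1-c)\sum_jg_j-\big(K(1-c)-1\big)g_{\min}.$$
This proves the convexity of $L_{\rm SP}$. Put $E=(1-c)T-(g_y-g_{\min})$, and note that $E\geqslant-cT$. The link gives $L_{0\text{-}1\text{-}c}=c+E/\max\{1,T\}$. This equals $L_{\rm SP}$ if $T\leqslant1$. If $T>1$, then $E/T=E-E(T-1)/T\leqslant E+c(T-1)$, as required.

Finally, let $K=2$ or $\rho=0$, and take $g_j(x)=\langle v_j,x\rangle/2$. The top gap $a(x)$ lies in $(0,1]$. The conditional CS risk is at most $\bar c-(\bar c-\rho)a(x)<\bar c$. Hence $R^*_L<\bar c$, and (2) holds for every $\delta<\bar c-R_L^*$. □

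### B.2 Proof of Proposition 5.1

*Proof.* Conditioning on $y$ and applying Jensen's inequality gives
$$R_L(u)\geqslant\sum_y\pi_yL(W\bar\Phi+u_0,y)=R_L(W\bar\Phi+u_0).$$
The decision of a constant hypothesis is independent of $y$. Predicting $j$ then costs $1-\pi_j\geqslant c$ in expectation, and abstaining costs $c$. □

## C USEFUL LEMMAS

### C.1 Lemmas for the Cone Theorem

For $t\in(-1,1)^b$, let $\mu_t$ be the following law on $\Omega\times\Omega$. Draw $w$ uniformly. Then draw the $x_i$ independently and uniformly subject to $\langle w_i,x_i\rangle=t_i$. Both marginals of $\mu_t$ are uniform. For independent uniform $w$ and $x$, $\mu_t$ is the conditional law given $t(w,x)=t$.

**Lemma C.1.** *Let $\mathcal H$ be a separable Hilbert space. Let $A(w):\mathcal H\to H$ be linear maps and $B(x)\in\mathcal H$ be vectors, Borel in $w,x\in\Omega$ and of norm at most $1$. Put $F(t)=\mathbb E_{\mu_t}[A(w)B(x)]$. If $D\geqslant0$ is an integer with $D+1\leqslant n/2-2$, then there is an $H$-valued polynomial $P$ of total degree at most $D$ such that*
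$$\|F(t)-P(t)\|\leqslant2^b\,(24\|t\|_\infty)^{D+1}\qquad\text{for }\|t\|_\infty\leqslant1/2 .$$

*Proof.* Let $G_k$ be the Gegenbauer polynomial of degree $k$ for $S^{n-1}$, normalized by $G_k(1)=1$. We use two classical facts (Atkinson & Han, 2012, Chapter 2).

- *Funk–Hecke formula.* The average of a degree-$k$ spherical harmonic $Y$ over $\{x:\langle w,x\rangle=s\}$ is $G_k(s)Y(w)$.
- *Laplace's integral.* We have $G_k(s)=\mathbb E\,(s+\mathrm i\sqrt{1-s^2}\,\xi)^k$, where $\xi\in(-1,1)$ has density proportional to $(1-\xi^2)^{(n-4)/2}$.

Expand $A=\sum_kA_k$ and $B=\sum_kB_k$ in harmonics of multi-degree $k=(k_1,\dots,k_b)$, and put $f_k=\mathbb E_w[A_k(w)B_k(w)]$. By Cauchy–Schwarz, $\sum_k\|f_k\|\leqslant1$. The Funk–Hecke formula and orthogonality give
$$F(t)=\sum_kf_k\prod_{i=1}^bG_{k_i}(t_i)\tag{5}$$
for finite expansions. The marginals of $\mu_t$ are uniform, so $F(t)$ is continuous in $(A,B)\in L^2\times L^2$. Since $|G_k|\leqslant1$, (5) holds in general.

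We next bound the derivatives of $G_k$ uniformly in $k$. Fix $\xi$, and let $\omega(\zeta)=\zeta+\mathrm i\sqrt{1-\zeta^2}\,\xi$ on the complex unit disc. For real $|s|\leqslant1/2$,
$$|\omega(s)|=\sqrt{1-(1-s^2)(1-\xi^2)}\leqslant1-\tfrac38(1-\xi^2).$$
Also $|\omega'|\leqslant2$ on $|\zeta|\leqslant5/8$. Hence $|\omega|\leqslant1$ on the disc of radius $(1-\xi^2)/8$ around $s$. By Cauchy's estimate, the $j$th derivative of $\omega^k$ at $s$ has modulus at most $j!\,8^j(1-\xi^2)^{-j}$.

The variable $1-\xi^2$ has law $\mathrm{Beta}(a,1/2)$ with $a=n/2-1$. For integers $0\leqslant j\leqslant a-1$,
$$\mathbb E(1-\xi^2)^{-j}=\prod_{l=1}^j\frac{a-l+1/2}{a-l}\leqslant(3/2)^j.$$
We may therefore differentiate Laplace's integral. This gives $|G_k^{(j)}(s)|\leqslant j!\,12^j$ for all $k$, all $|s|\leqslant1/2$ and all $j\leqslant n/2-2$.

The series (5) can now be differentiated term by term. On $[-1/2,1/2]^b$ we get $\|\partial^\alpha F\|\leqslant\alpha!\,12^{|\alpha|}$ for $|\alpha|\leqslant D+1$. Let $P$ be the Taylor polynomial of order $D$ at the origin. There are at most $2^{D+b}$ multi-indices with $|\alpha|=D+1$, so the integral form of the remainder gives the claim. □

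For $\tau>0$, $\lambda>1$ and an integer $D\geqslant0$, define the grid
$$\mathcal G(\tau,D)=\big\{t\in\mathbb R^b:\ |t_i|\in\{\tau,\tau\lambda,\dots,\tau\lambda^D\}\text{ for all }i\big\}.$$

**Lemma C.2.** *For every parity-free family there are $\kappa\in(0,1]$ and $\lambda>1$ such that the following holds for all $\tau$, $D$ and $\delta\geqslant0$. If $P(t)=\sum_{|\alpha|\leqslant D}a_\alpha t^\alpha$ satisfies $\operatorname{dist}(P(t),C_{\operatorname{sign}t})\leqslant\delta$ on $\mathcal G(\tau,D)$, then*
$$\sum_\alpha\|a_\alpha\|\,\tau^{|\alpha|}\leqslant4\delta/\kappa .$$

*Proof.* By parity-freeness and compactness of the unit sphere of $H$, there is $\kappa\in(0,1]$ with
$$\max_\varepsilon\operatorname{dist}(\chi_I(\varepsilon)a,C_\varepsilon)\geqslant\kappa\|a\|\qquad\text{for all }a\in H\text{ and all }I.$$
Choose $\lambda$ so large that $\sum_{\beta\in\mathbb Z^b\setminus\{0\}}\lambda^{-\|\beta\|_2^2/2}\leqslant\kappa/2$. By rescaling $t$, we may assume $\tau=1$.

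Let $\Lambda=\max_\beta\|a_\beta\|\lambda^{\|\beta\|_2^2/2}$, and let $\alpha$ attain the maximum. Consider the grid points $t_i=\varepsilon_i\lambda^{\alpha_i}$. At these points the $\alpha$ term of $P$ is $\chi_I(\varepsilon)a_\alpha\lambda^{\|\alpha\|_2^2}$, where $I=\{i:\alpha_i\text{ is odd}\}$. Its norm is $\Lambda\lambda^{\|\alpha\|_2^2/2}$. The $\beta$ term has norm
$$\|a_\beta\|\lambda^{\langle\alpha,\beta\rangle}\leqslant\Lambda\lambda^{\|\alpha\|_2^2/2}\,\lambda^{-\|\alpha-\beta\|_2^2/2}.$$
So the terms with $\beta\ne\alpha$ have total norm at most $\kappa/2$ times that of the $\alpha$ term. For a suitable $\varepsilon$ it follows that $\delta\geqslant(\kappa/2)\Lambda\lambda^{\|\alpha\|_2^2/2}\geqslant\kappa\Lambda/2$. Finally,
$$\sum_\beta\|a_\beta\|\leqslant\Lambda\sum_\beta\lambda^{-\|\beta\|_2^2/2}\leqslant2\Lambda\leqslant4\delta/\kappa.\qquad\square$$

**Lemma C.3.** *Let $z$ be a random vector in $\mathbb R^m\setminus\{0\}$. There are a nonzero subspace $V$, an invertible linear map $S:V\to V$ and a Borel function $B$ of $z$, with values in $V$, such that:*

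- *$B$ is a positive multiple of $Sz$ if $z\in V$, and $B=0$ otherwise;*
- *$\|B\|\leqslant1$ and $\mathbb E[BB^\top]=I_V/(2m^2)$.*

*Proof.* Let $V$ have least dimension among the nonzero subspaces with $\Pr(z\in V)\geqslant\dim V/m$. Such subspaces exist, since $\mathbb R^m$ is one. Every hyperplane of $V$ then has probability at most $(\dim V-1)/m$. Put $\hat z=z/\|z\|$ if $z\in V$, and $\hat z=0$ otherwise. For every unit vector $e\in V$,
$$\Pr(\langle e,\hat z\rangle\ne0)\geqslant1/m.$$

For positive definite $\Sigma$ on $V$, let
$$\Psi(\Sigma)=\log\det\Sigma-2m^2\,\mathbb E\log(1+\langle\hat z,\Sigma\hat z\rangle).$$
Consider a sequence $\Sigma_k$ whose top eigenvalues $\Lambda_k$ tend to infinity. Pass to a subsequence whose unit top eigenvectors $e_k$ converge to some $e$. By Fatou's lemma,
$$\liminf_k\frac{\mathbb E\log(1+\Lambda_k\langle e_k,\hat z\rangle^2)}{\log\Lambda_k}\geqslant\Pr(\langle e,\hat z\rangle\ne0)\geqslant\frac1m.$$
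Hence $\Psi(\Sigma_k)\leqslant(m-2m+o(1))\log\Lambda_k\to-\infty$. If instead the top eigenvalues stay bounded and the least ones tend to zero, then again $\Psi\to-\infty$.

So $\Psi$ attains its maximum. At a maximizer its gradient vanishes, which means
$$\Sigma^{-1}=2m^2\,\mathbb E\frac{\hat z\hat z^\top}{1+\langle\hat z,\Sigma\hat z\rangle}.$$
Take $S=\Sigma^{1/2}$ and $B=S\hat z/\sqrt{1+\|S\hat z\|^2}$. □

### C.2 Lemmas for the Hard Classifier

Throughout this subsection, $K\geqslant3$, $\rho>0$, the triple $(K,\rho,c)$ is hard, and $b=1+\lceil\log_2(K-1)\rceil$.

Fix a binary decision tree with $K$ leaves and depth at most $b$, which reads $\varepsilon_i$ at its $i$th step. The branch $\varepsilon_1=-1$ ends at once in the leaf $K$. The other branch has the leaves $1,\dots,K-1$. Write $\mathsf h(\varepsilon)$ for the leaf reached. When $bn\leqslant d$, we identify $x\in\Omega$ with $(x_1,\dots,x_b,0)/\sqrt b\in\mathcal X$.

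**Lemma C.4.** *For $0<\sigma\leqslant1$ and $w\in\Omega$, the map $x\mapsto\mathsf h(\operatorname{sign}t(w,x))$ agrees on $\Omega_w^\sigma$ with a linear classifier whose weight vectors have norm at most $1$ and whose margin exceeds $(\sigma/4)^b/\sqrt b$.*

*Proof.* Put $\beta=\sigma/4$. Let $(s^y_1,\dots,s^y_b)$ be the signs along the path to leaf $y$, padded with zeros. Let $v_y$ have blocks $s_i^y\beta^{i-1}w_i/2$. Then $\|v_y\|\leqslant1$ and
$$2\sqrt b\,\langle v_y,x\rangle=\sum_is_i^y\beta^{i-1}t_i(w,x).$$
Suppose $x$ reaches the leaf $y$, and the path to another leaf $j$ first differs from it at step $i$. Then
$$2\sqrt b\,\langle v_y-v_j,x\rangle>2\beta^{i-1}\sigma-\frac{2\beta^i}{1-\beta}\geqslant\Big(8-\frac83\Big)\beta^i\geqslant2\beta^b.\qquad\square$$

Define a label distribution $\pi$ by
$$\pi_K=\max\big\{1-(K-1)(1-c),\ \min\{\rho/2,1/K\}\big\},\qquad\pi_j=\frac{1-\pi_K}{K-1}\quad(j<K).$$
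By (3), we have $0<\pi_K<\rho$ and $\pi_K\leqslant1/K$. It follows that every entry of $\pi$ lies in $(0,1-c]$. Put
$$H=\Big\{a\in\mathbb R^K:\sum_ja_j=0\Big\},\qquad\Delta^j=\{\eta\in\Delta_K:\eta_j\geqslant1-\rho\},$$
$$C^j=\{a\in H:\langle a,\eta-\pi\rangle\geqslant0\text{ for all }\eta\in\Delta^j\}.$$

**Lemma C.5.** *The family $C_\varepsilon=C^{\mathsf h(\varepsilon)}$ is parity-free.*

*Proof.* Each $C^j$ is a closed convex cone. Since $\rho>0$, the set $\Delta^j-\pi$ has nonempty interior in $H$. Hence $C^j$ contains no line.

Suppose that $\chi_I(\varepsilon)a\in C_\varepsilon$ for all $\varepsilon$.

(i) *$I$ contains some $i\geqslant2$.* Then $\chi_I$ takes both signs on the patterns with $\varepsilon_1=-1$. So $a$ and $-a$ both lie in $C^K$, and $a=0$.

(ii) *$I\subseteq\{1\}$.* The patterns with $\varepsilon_1=1$ give $a\in C^j$ for every $j<K$. We claim that the convex hull of $\Delta^1,\dots,\Delta^{K-1}$ contains every $\eta\in\Delta_K$ with $\eta_K\leqslant\rho$. Put $\eta'=(\eta_1,\dots,\eta_{K-1},0)/(1-\eta_K)$. Then $\eta''=(\eta-(1-\rho)\eta')/\rho$ lies in $\Delta_K$, and
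$$\eta=\sum_{j<K}\eta'_j\big((1-\rho)e_j+\rho\eta''\big),$$
where $e_j$ is the $j$th basis vector. This proves the claim.

All entries of $\pi$ are positive and $\pi_K<\rho$. So $\langle a,\eta-\pi\rangle\geqslant0$ for all $\eta$ in a neighborhood of $\pi$ in $\pi+H$. Hence $a=0$. □

## D PROOFS OF THEOREMS AND COROLLARIES

### D.1 Proof of Theorem 5.3

*Proof.* Implied constants depend only on the family of cones. Take $\kappa$ and $\lambda$ from Lemma C.2, and put
$$D=\lfloor n/2\rfloor-3,\qquad\tau=(48\lambda^D)^{-(D+1)},\qquad\sigma=\tau/2 .$$
Then $\log(1/\sigma)=O(n^2)$. Apply Lemma C.3 to $z(x)$, with $x$ uniform on $\Omega$, to obtain $V$, $S$ and $B(x)$. Suppose, for a contradiction, that (4) has a nonzero solution $Q$ for every $w$.

**Step 1: normalization.** Rescaling $QS^{-1}$ gives, for each $w$, a map $A:V\to H$ with
$$\|A\|=1,\qquad AB(x)\in C_{\operatorname{sign}t(w,x)}\quad\text{for all }x\in\Omega_w^\sigma.\tag{6}$$
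The pairs $(w,A)$ satisfying (6) form a compact set. Indeed, the cones are closed, and any $x\in\Omega_w^\sigma$ also lies in $\Omega^\sigma_{w'}$, with the same signs, for all $w'$ near $w$. Taking the lexicographically smallest solution therefore gives a Borel choice $A(w)$. For independent uniform $w$ and $x$, we have $\|A(w)B(x)\|\leqslant1$, and so
$$\mathbb E\|A(w)B(x)\|\geqslant\mathbb E\|A(w)B(x)\|^2=\frac1{2m^2}.\tag{7}$$

**Step 2: the average is small near the origin.** Let $F$ and $P=\sum_\alpha a_\alpha t^\alpha$ be as in Lemma C.1. The cones are closed and convex, so (6) gives $F(t)\in C_{\operatorname{sign}t}$ whenever $\min_i|t_i|>\sigma$. This applies on $\mathcal G(\tau,D)$, which lies in $[-1/2,1/2]^b$. Hence the hypothesis of Lemma C.2 holds with $\delta=2^b(24\tau\lambda^D)^{D+1}$. It follows that
$$\sum_\alpha\|a_\alpha\|\leqslant\frac{4\delta}{\kappa\tau^D}=\frac{2^{b+2}}{\kappa}(24\lambda^D)^{D+1}\tau=\frac{2^{b+2}}\kappa\,2^{-(D+1)}.$$
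Applying Lemma C.1 again, now on a fixed neighborhood of the origin, gives
$$\|F(t)\|=O(2^{-D})\qquad\text{for }\|t\|_\infty\leqslant1/48.\tag{8}$$

**Step 3: averaging causes no cancellation.** Each $C_\varepsilon$ is a closed convex cone without a line. So there is $\theta_\varepsilon\in H$ with $\langle a,\theta_\varepsilon\rangle\geqslant\|a\|$ on $C_\varepsilon$. If $\sigma<|t_i|\leqslant1/48$ for all $i$, then (6) and (8) give
$$\mathbb E_{\mu_t}\|A(w)B(x)\|\leqslant\langle F(t),\theta_{\operatorname{sign}t}\rangle=O(2^{-D}).$$

**Step 4: the other values of $t$ are rare.** For independent uniform $w$ and $x$, the density of $t_i(w,x)$ is at most $\sqrt n$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\Pr(|t_i|>s)\leqslant2e^{-ns^2/2}$. Taking $s=1/48$ and using (7), we obtain
$$\frac1{2m^2}\leqslant O(2^{-D})+2b\sigma\sqrt n+2b\,e^{-n/4608}=O(e^{-n/4608}).$$
The left side is at least $e^{-n/5000}/2$. This is a contradiction for large $n$. □

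### D.2 Proof of Theorem 5.2

*Proof of (a).* If $c>1-1/K$, take the zero loss and a link that guesses a uniformly random label. Its risk is $1-1/K<c$.

Otherwise $c\leqslant1-1/K$ and $(K-1)(1-c)\leqslant1-\rho$. We use $L_{\rm SP}$, which is convex. Given $p\in\mathcal P(\rho,\gamma)$ with $\gamma\geqslant0$, take $g_j(x)=\langle v_j,x\rangle/(2K)$. Then $\|W\|\leqslant1$ and $T(g)\leqslant1$.

Put $s=g_{h(x)}-g_{\min}$. In the sum defining $T(g)$, one term equals $s$ and another equals zero. Each of the remaining $K-2\geqslant1$ terms is less than $s-\gamma/(2K)$. Hence, almost surely,
$$\mathbb E[L_{\rm SP}(g(x),y)\mid x]-c\leqslant(1-c)T(g)-(1-\rho)s<-\frac{(1-c)(K-2)}{2K}\,\gamma.\tag{9}$$
With $\gamma=0$ this gives $R_L^*<c$. By Proposition 4.1, (2) holds for every $\delta<c-R_L^*$. □

*Proof of (b).* Put $n=\lfloor d/b\rfloor$ and $z(x)=(1,\Phi(x))$. Apply Theorem 5.3 to the family of Lemma C.5, obtaining $\sigma$, $w$ and $V$. Write $h(x)=\mathsf h(\operatorname{sign}t(w,x))$, and let
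$$\mathcal Z=\big\{(\eta-\pi)\,z(x)^\top:\ x\in\Omega^\sigma_w,\ z(x)\in V,\ \eta\in\Delta^{h(x)}\big\}\subseteq H\otimes V.$$

Suppose that $0\notin\operatorname{conv}\mathcal Z$. Finite-dimensional separation gives a nonzero $Q\in H\otimes V$ that is nonnegative on $\mathcal Z$. That is, $\langle Qz(x),\eta-\pi\rangle\geqslant0$ for all $x$ and $\eta$ as above. This is exactly (4), which contradicts Theorem 5.3.

So there are finitely many such pairs $(x^l,\eta^l)$, and weights $\nu_l>0$ summing to one, with
$$\sum_l\nu_l(\eta^l-\pi)\,z(x^l)^\top=0.\tag{10}$$
Let $p$ draw $l\sim\nu$, set $x=x^l$ and draw $y\sim\eta^l$.

Each $\Delta^j$ is convex, so $\eta(x)\in\Delta^{h(x)}$ on the support, even if some of the $x^l$ coincide. By Lemma C.4, $p\in\mathcal P(\rho,(\sigma/4)^b/\sqrt b)$, and this margin is at least $e^{-Cd^2}$.

The first column of (10) says that the label marginal of $p$ is $\pi$, whose entries lie in $(0,1-c]$. The other columns say that $\pi_y\big(\mathbb E[\Phi\mid y]-\mathbb E\Phi\big)=0$ for every $y$. So Proposition 5.1 applies. Constant hypotheses come arbitrarily close to $R_L^*$ and have abstention risk at least $c$. Thus (2) fails for every $\delta>0$. □

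### D.3 Proof of Theorem 6.1

Implied constants depend only on $(K,\rho,c)$.

*Proof of (a).* If $c>1-1/K$, uniform guessing has every tolerance. Otherwise, (9) gives $R^*_L\leqslant c-\Omega(\gamma)$ for $L_{\rm SP}$ under the constraint $\|W\|\leqslant1$. This loss dominates $L_{0\text{-}1\text{-}c}$ and is $O(1)$-Lipschitz. Dividing it by its Lipschitz constant gives a normalized scheme with tolerance $\Omega(\gamma)$. □

*Proof of the right inequality in (b).* Take $\lambda$ from Lemma C.2 for the family of Lemma C.5. Define $\sigma$ by $(\sigma/4)^b/\sqrt b=\gamma$, and put
$$\tau=2\sigma,\qquad D=\Big\lfloor\frac{\log(1/\tau)}{4\log\lambda}\Big\rfloor,\qquad n=2D+6.$$
For small $\gamma$ we have $\log(1/\tau)=\Theta(\log(1/\gamma))$ and $24\tau\lambda^D\leqslant\sqrt\tau\leqslant1$. For large $C$ we also have $bn\leqslant d$.

Consider the compact set of vectors
$$\big((\eta-\pi)\,t^\alpha\big)_{|\alpha|\leqslant D},\qquad t\in\mathcal G(\tau,D),\quad\eta\in\Delta^{\mathsf h(\operatorname{sign}t)}.$$
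Its convex hull contains zero. Otherwise, separation would give a nonzero $H$-valued polynomial of degree at most $D$ with $P(t)\in C_{\operatorname{sign}t}$ on the grid. This contradicts Lemma C.2 with $\delta=0$. So there is a finitely supported law $\nu$ on such pairs $(t,\eta)$ with
$$\mathbb E_\nu[(\eta-\pi)\,t^\alpha]=0\qquad\text{for }|\alpha|\leqslant D.\tag{11}$$

For $w\in\Omega$, define $p_w$ as follows. Draw $(t,\eta)\sim\nu$, draw $x$ uniformly subject to $t(w,x)=t$, and draw $y\sim\eta$. By Lemma C.4, $p_w\in\mathcal P(\rho,\gamma)$. By (11) with $\alpha=0$, its label marginal is $\pi$.

Now fix any normalized scheme, and put
$$Z(w)=\mathbb E_{p_w}[(e_y-\pi)\otimes\Phi(x)].$$
Apply Lemma C.1 with $B=\Phi$ and $A(w)=Z(w)/\|Z(w)\|$, taking $A(w)=0$ where $Z(w)=0$. By (11), the polynomial $P$ contributes nothing, so
$$\mathbb E_w\|Z(w)\|=\mathbb E_\nu\langle\eta-\pi,F(t)\rangle=\mathbb E_\nu\langle\eta-\pi,F(t)-P(t)\rangle\leqslant2^{b+1}\tau^{(D+1)/2}.$$
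The right side is $\exp(-\Omega(\log^2(1/\gamma)))$. Fix a $w$ for which $\|Z(w)\|$ is at most this bound.

Under $p_w$, write $\bar\Phi=\mathbb E\Phi$ and $\bar\Phi_y=\mathbb E[\Phi\mid y]$. Row $y$ of $Z(w)$ is $\pi_y(\bar\Phi_y-\bar\Phi)$. By Jensen's inequality and the Lipschitz bound, every hypothesis with $\|W\|\leqslant1$ satisfies
$$R_L(u)\geqslant\sum_y\pi_yL(W\bar\Phi_y+u_0,y)\geqslant R_L(W\bar\Phi+u_0)-\sqrt K\,\|Z(w)\|.$$
So for every $\delta>\sqrt K\|Z(w)\|$, some constant hypothesis is within $\delta$ of $R_L^*$. Its abstention risk is at least $c$, because $\max_y\pi_y\leqslant1-c$. No such $\delta$ is a tolerance. □

*Proof of the left inequality in (b).* The feature map $\Phi(x)=\bigoplus_{k\geqslant0}2^{-(k+1)/2}x^{\otimes k}$ has norm at most $1$ and gives the stated kernel. A product of $k$ linear forms of norm at most $1$ is represented by a weight vector of norm at most $2^{(k+1)/2}$.

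Choose an integer $a\geqslant1$ with $\zeta:=K9^{-a}\leqslant(\bar c-\rho)/4$. Put $\ell=\lceil\log_2(2/\gamma)\rceil$ and
$$N(s)=\prod_{i=0}^\ell(s+2^{-i})^{2a}.$$
Every $s\in[\gamma/2,1]$ lies in $[2^{-i},2^{1-i}]$ for some $0\leqslant i\leqslant\ell$. The corresponding factor of $N(-s)/N(s)$ is at most $9^{-a}$, and the other factors are at most $1$. Thus $N(-s)\leqslant9^{-a}N(s)$ on this interval. For every real $s$,
$$N(s)+N(-s)\geqslant N(0)=2^{-a\ell(\ell+1)}.$$

Given $p\in\mathcal P(\rho,\gamma)$, let $s_{ij}=\langle v_i-v_j,x\rangle/2$ and define
$$U=\prod_{i<j}\big(N(s_{ij})+N(s_{ji})\big),\qquad q_y=U\prod_{j\ne y}\frac{N(s_{yj})}{N(s_{yj})+N(s_{jy})}.$$
The denominators cancel against factors of $U$. So $q_y$ is a polynomial of degree $O(\ell)$ in the $s_{ij}$, and its coefficients have absolute sum $e^{O(\ell)}$. For some $\Lambda=e^{O(\ell)}$, the score vector $g=q/\Lambda$ is therefore a hypothesis with $\|W\|\leqslant1$ and $u_0=0$. In particular $0\leqslant g_y\leqslant1$.

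Put $\bar U=U/\Lambda$, which is at least $e^{-O(\ell^2)}$. Almost surely,
$$(1-\zeta)\bar U\leqslant g_{h(x)}\leqslant\bar U,\qquad0\leqslant g_y\leqslant\zeta\bar U\quad(y\ne h(x)).$$
It follows that
$$\mathbb E[L_{\rm CS}(g(x),y)\mid x]-\bar c\leqslant\bar U\big[-(1-\rho)\bar c(1-2\zeta)+\rho(1-\bar c)\big]\leqslant-\frac{\bar c-\rho}2\,\bar U.$$
So the optimal CS risk is at most $\bar c-e^{-O(\ell^2)}$, uniformly in $p$. The loss $L_{\rm CS}/2$ is $1$-Lipschitz, and Proposition 4.1 gives it a tolerance of $e^{-O(\ell^2)}$. □

### D.4 Proof of Corollary 7.1

*Proof.* Take $b=2$, $H=\mathbb R$ and $C_\varepsilon=\min\{\varepsilon_1,\varepsilon_2\}\cdot[0,\infty)$. The function $\min\{\varepsilon_1,\varepsilon_2\}$ is not of the form $\pm\chi_I$, so this family is parity-free.

Let $\sigma$ be given by Theorem 5.3. Take a $\sigma/4$-net $\mathcal N$ of $S^{n-1}$ of size at most $(12/\sigma)^n$. Index rows by $w\in\mathcal N^2$ and columns by $x\in\mathcal N^2$, so that $\log N=O(n^3)$. For $i=1,2$, let the $i$th matrix have entry $+1$ if $\langle w_i,x_i\rangle\geqslant0$, and $-1$ otherwise. Adding a small positive constant to these inner products shows that each matrix has sign-rank at most $n+1$.

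Suppose that the entrywise minimum equals $\operatorname{sign}\langle\theta(w),z(x)\rangle$, with vectors in $\mathbb R^m$, $m\leqslant\exp(10^{-4}n)$, and no zero inner product. Extend $\theta$ and $z$ to $\Omega$ by rounding to a nearest net point, with ties broken in a fixed order. Rounding changes each $\langle w_i,x_i\rangle$ by at most $\sigma/2$. Hence, for all $w\in\Omega$ and $x\in\Omega_w^\sigma$, the number $\langle\theta(w),z(x)\rangle$ is a nonzero element of $C_{\operatorname{sign}t(w,x)}$.

Take $w$ and $V$ from Theorem 5.3. The restriction of $\theta(w)$ to $V$ satisfies (4), so it is zero. Therefore no $x\in\Omega_w^\sigma$ has $z(x)\in V$. But then every linear functional on the nonzero space $V$ satisfies (4), which contradicts Theorem 5.3. □
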